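\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DNL}{\mathcal{D}_N^L}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}

\title{The Optimal Distortion Exponent for Embedding Persistence Diagrams into Finite-Dimensional Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Persistence diagrams are usually converted into vectors of fixed length before they are analyzed. Carri\`ere and Bauer proved that no such conversion is bi-Lipschitz, even on diagrams with at most $N$ points in a box of size $L$. In this article, we determine how large the failure is, for every $N$, every target dimension $n$ and every diagram distance. We show that the least distortion of a map into $\R^n$, measured on pairs of diagrams at distance at least $\eps$, is $(L/\eps)^{\gamma+o(1)}$, where $\gamma=2N/n-1$ if $n\le N$, $\gamma=1$ if $N\le n<2N$, and $\gamma=N/n$ if $n\ge 2N$. For $n\le 2N$, our bounds match up to constant factors. The main step is the construction, for all $n\ge2N$ and $\theta>n/(n-N)$, of a stable feature map into $\R^n$ whose inverse is $1/\theta$-H\"older.
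\end{abstract}

\section{Introduction}

A persistence diagram summarizes the topology of a dataset as a finite multiset of points in the plane. Diagrams are compared by optimal matchings, and they are stable for the resulting {\em diagram distances}~\cite{CEH}. Most statistical methods, however, take vectors as input. One therefore applies a {\em feature map} with values in $\R^n$, and one would like this map to change distances as little as possible.

Carri\`ere and Bauer~\cite[Theorem 4.4]{CB} found a basic obstruction. The space $\DNL$ of diagrams with at most $N$ points in $[-L,L]^2$ has infinite Assouad dimension, so it has no bi-Lipschitz embedding into any $\R^n$. Their theorem does not distinguish between one coordinate and a million, and it does not say what the best feature map achieves. Since data come with a finite resolution $\eps$, the natural quantity is the least distortion $c_n(\eps)$ of a map $\DNL\to\R^n$ on pairs of diagrams at distance at least $\eps$.

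\paragraph*{Contributions.} We replace the impossibility theorem by matching upper and lower bounds. For all $N,n\ge1$ and all diagram distances $d_p$, $1\le p\le\infty$, we prove the following.

\begin{itemize}
\item As $\eps\to0$, we have $c_n(\eps)=(L/\eps)^{\gamma+o(1)}$, where
\begin{equation}\label{eq:gamma}
\gamma=\gamma(N,n)=\begin{cases}2N/n-1&\text{if }n\le N,\\ 1&\text{if }N\le n<2N,\\ N/n&\text{if }n\ge 2N.\end{cases}
\end{equation}
For $n\le2N$, the estimate holds up to constant factors (Theorem~\ref{th:main}). Thus the coordinates $N+1,\dots,2N-1$ bring no gain in order, while the next one halves the exponent.

\item For $n\ge 2N$ and $\theta>n/(n-N)$, there is a Lipschitz map $\DNL\to\R^n$ with a lower bound of order $d_p^{\,\theta}$ at all scales. The sorted lifetimes of a diagram are a Lipschitz function of its image. The threshold $n/(n-N)$ is optimal for maps with these properties, and so is the condition $n\ge2N$ (Theorem~\ref{th:holder}).
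\end{itemize}

The lower bounds are short. Most of the work goes into the upper bound for $n>2N$, which shows that the crowding of diagrams near the diagonal, observed in~\cite{CB}, accounts for the entire exponent.

\paragraph*{Related work.} When the target is infinite dimensional, what matters is the cardinality of the diagrams. Without a bound on it, there is not even a coarse embedding for $p>2$~\cite{BW,MV1,Wagner}. With at most $N$ points, Mitra and Virk~\cite{MV1} obtained a coarse embedding, and Bate and Garc\'ia Pulido~\cite{BG} a bi-Lipschitz one.

When the target is finite dimensional, the closest work is that of Mitra and Virk~\cite{MV2}. They construct Lipschitz maps with an explicit lower bound above a given scale, in a dimension that tends to infinity as the scale decreases, and, separately, an injective map into $\R^{N(N+1)}$. For a fixed dimension, the best bounds we could extract from the literature are the following. The configuration in~\cite[Lemma 4.3]{CB} gives $\gamma\ge1/n$. Applying the embedding of~\cite{BG} and then a random projection~\cite{Mat} to an $\eps$-net gives $\gamma\le 4N/n$.

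Several of our ingredients come from elsewhere. Di Fabio and Ferri~\cite{DF} collapse the diagonal to a point, and encode the resulting multiset by the coefficients of a complex polynomial. Our map for $n=2N$ follows this pattern, with the polynomial replaced by a bi-Lipschitz homeomorphism due to Lange~\cite{Lange}. For $n>2N$ we add folds at finer and finer scales, in the spirit of the Nash--Kuiper corrugations~\cite{Kuiper} and of thick embeddings~\cite{GG}. The new point is to make the folds symmetric in the points of the diagram, and Lipschitz as these points approach the diagonal. Lemma~\ref{lem:pack} is a finite version of an idea of Balka and Keleti~\cite{BK}. Volume and Borsuk--Ulam arguments are standard for lower bounds in low dimension~\cite{Mat,Badoiu}.

\section{Background}

\subsection{Persistence Diagrams}

A {\em persistence diagram} is here a finite multiset of points $(t_b,t_d)\in\R^2$ with $t_b<t_d$.

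\paragraph*{Notation.} We write $\DNL$ for the set of diagrams with at most $N$ points, all in $[-L,L]^2$. (In~\cite{CB} the bound on the cardinality is strict, which only shifts $N$.) A translation along the diagonal and a dilation by $1/(2L)$ identify $\DNL$ with the set $X$ of diagrams with at most $N$ points in $[0,1]^2$. All proofs take place in $X$. They use the supremum norm, denoted by $|\cdot|$, which differs from the Euclidean norm $\|\cdot\|$ of $\R^n$ by a factor at most $\sqrt n$. We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on $N$, $n$ and the exponent ($\theta$ or $\eta$) in the statement being proved. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

\paragraph*{Diagram distances.} In a partial matching between two diagrams, a matched pair costs the $\ell_\infty$-distance between its points, and an unmatched point costs its $\ell_\infty$-distance to the diagonal. The distance $d_p$ is the least $\ell_p$-norm of the vector of costs. We abbreviate $d=d_\infty$. On $X$, we have $d\le d_p\le 2Nd$ and $d\le 1/2$.

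We describe a point by its {\em height} $(t_d-t_b)/2$ and its {\em position} $(t_b+t_d)/2$. A {\em list} of $x\in X$ is a pair $(h,s)\in[0,1]^N\times[0,1]^N$ such that the $(h_i,s_i)$ are, in some order, the heights and positions of the points of $x$, padded with copies of $(0,0)$. Matching two points costs $|h_i-h_i'|+|s_i-s_i'|$. Leaving both unmatched has maximal cost $|h_i-h_i'|+\min(h_i,h_i')$. Every partial matching extends to a bijection between the padded multisets, so
\begin{equation}\label{eq:d}
d(x,x')=\min\ \max_i\big(|h_i-h_i'|+\min(h_i,h_i',|s_i-s_i'|)\big),
\end{equation}
where the first minimum is over the lists of $x$ and $x'$. Set
\[e_h(s,s')=\max_i\min(h_i,|s_i-s_i'|).\]
Then~\eqref{eq:d} gives
\begin{equation}\label{eq:de}
d(x,x')\le\min\big(|h-h'|+e_h(s,s')\big)\le 2d(x,x').
\end{equation}
Finally, let $\ell(x)\in\R^N$ be the vector of heights in nonincreasing order. Sorting is $1$-Lipschitz, so $|\ell(x)-\ell(x')|\le|h-h'|$ for all lists. In particular, $\ell$ is $1$-Lipschitz.

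\subsection{Bi-Lipschitz embeddings}

\begin{defin}
For $0<\eps\le L$, the {\em distortion at resolution $\eps$}, denoted by $c_n(\eps)$, is the infimum of $B/A$ over all maps $\Phi:\DNL\to\R^n$ and constants $0<A\le B$ such that
\[A\,d_p(x,x')\le\|\Phi(x)-\Phi(x')\|\le B\,d_p(x,x')\quad\text{whenever }d_p(x,x')\ge\eps.\]
\end{defin}

A bi-Lipschitz embedding of $\DNL$ into $\R^n$ would make $c_n(\eps)$ bounded. We will use the following result on quotients.

\begin{prop}[Corollary C in~\cite{Lange}]
Let $G<O(k)$ be a finite group generated by transformations whose fixed subspace has codimension two. Then $\R^k/G$, with the quotient metric, is bi-Lipschitz homeomorphic to $\R^k$.
\end{prop}

This applies to the symmetric group acting on $\R^N\times\R^N$ by $(h,u)\mapsto(\sigma h,\sigma u)$, since a transposition fixes a subspace of codimension two. Hence there is a map $\Theta:\R^N\times\R^N\to\R^{2N}$ with
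\begin{equation}\label{eq:theta}
|\Theta(h,u)-\Theta(h',u')|\asymp\min_\sigma\big(|h-\sigma h'|+|u-\sigma u'|\big).
\end{equation}

\section{Mapping into $\R^n$ with a H\"older inverse}

A stable map has to forget the position of a point as its height tends to $0$. The simplest way is to replace $s_i$ by $h_is_i$, but this contracts positions by the factor $h_i$. We will use the $q=n-2N$ spare coordinates to fold the positions instead of merely contracting them. We start with two lemmata that provide the folds.

\begin{defin}
Let $0<\alpha\le1$. A map $G$ is an {\em $(\alpha,\beta)$-map} if, for all $z,z'$ in its domain,
\[\alpha\min(|z-z'|,1)\le|G(z)-G(z')|\le\beta|z-z'|.\]
A family $(G_t)_{t\in[0,1]}$ is a {\em $(\kappa,\delta)$-fold} if $G_1$ is a $(\kappa,\delta)$-map and there is $C\ge1$ such that every $G_t$ is a $(1/C,C)$-map and $|G_t(z)-G_{t'}(z)|\le C|t-t'|$ for all $z,t,t'$.
\end{defin}

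The composition of an $(\alpha,\beta)$-map and an $(\alpha',\beta')$-map is an $(\alpha\alpha',\beta\beta')$-map. In the next two lemmata, $C$ may depend on the parameter $M$, but it is essential that $\kappa$ does not.

\begin{lem}\label{lem:fold}
Let $\delta\in(0,1)$ and $M\ge20\pi/\delta$. There is a $(\delta/2400,\delta)$-fold $K_t:\R\times[-1,1]\to\R\times[-M,M]$ such that $K_0(g,w)=(g/M,w)$ and each $K_t$ commutes with $(g,w)\mapsto(-g,w)$.
\end{lem}

\begin{proof}
Let $T=\delta M/20\ge\pi$. Let $\varphi$ be the odd $2T$-periodic function equal to $\min(g,\pi/2,T-g)$ on $[0,T]$. It is $1$-Lipschitz. Identify $\R^2$ with $\mathbb C$ and set
\[\zeta_t(g)=\int_0^g e^{\ii t\varphi(v)}\,dv,\qquad H_t(g,w)=\zeta_t(g)+\frac{\ii w}{10}\,e^{\ii t\varphi(g)}.\]
The real part of $H_t$ is odd in $g$, and its imaginary part is even.

We claim that $H_t$ is a $(1/60,2)$-map. Let $\Delta=g'-g\ge0$, and let $E$ be the modulus of $H_t(g',w')-H_t(g,w)$. Then $E\le1.1\Delta+|w-w'|/10$, which gives the upper bound. For the lower bound, there are two cases.

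\begin{itemize}
\item Case $\Delta\ge1$. If $\varphi$ has no zero in $[g,g']$, then $e^{\ii t\varphi}$ stays in one quadrant, so $\zeta_t(g')-\zeta_t(g)$ has modulus at least $\Delta/\sqrt2$. Otherwise, $|\varphi|\le1/2$ on a subinterval of length $1/2$. As $\cos(t\varphi)\ge0$ everywhere, the real part of $\zeta_t(g')-\zeta_t(g)$ is then at least $0.4$. Either way, $E\ge0.4-0.2=0.2$.

\item Case $\Delta\le1$. Multiplying the difference by $e^{-\ii t\varphi(g)}$ and taking real parts gives $E\ge\Delta\cos1-\Delta/10\ge0.4\Delta$. Moreover, $|w-w'|/10\le E+1.1\Delta\le4E$.
\end{itemize}
So $E\ge\min(|(g,w)-(g',w')|,1)/40$, and the claim follows since $40\sqrt2<60$.

Let $\mu_t$ be the mean of $\cos(t\varphi)$ over a period. It is a smooth function of $t$, and it decreases from $\mu_0=1$ to $\mu_1=2/T$. Let $\beta_t$ be affine in $t$, with $\beta_0=10$ and $\beta_1=\delta/40$. Define
\[K_t=\Big(\frac{\operatorname{Re}H_t}{M\mu_t},\ \beta_t\operatorname{Im}H_t\Big).\]
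Then $K_0(g,w)=(g/M,w)$ and $K_1=(\delta/40)H_1$, and all the $K_t$ are $(1/C,C)$-maps for some $C$. The difference $K_t(g,w)-(g/M,0)$ is $2T$-periodic in $g$, so $\partial_tK_t$ is bounded. Finally, $|\operatorname{Im}H_t|\le2T$ by periodicity, so the second coordinate of $K_t$ is bounded by $20T\le M$.
\end{proof}

Since the points of a diagram are unordered, we need folds that commute with permutations. We obtain them by folding the gaps between consecutive coordinates.

\begin{lem}\label{lem:symfold}
Let $N,q\ge1$ and $\delta\in(0,1)$. There is $\kappa>0$ such that, for all sufficiently large $M$ and all $1\le k\le N$, there is a $(\kappa,\delta)$-fold
\[G_t:\R^k\times[-1,1]^q\to\R^k\times[-M^N,M^N]^q\]
such that $G_0(u,w)=(M^{-q}u,w)$ and each $G_t$ commutes with permutations of the first $k$ coordinates.
\end{lem}

\begin{proof}
Take $K_t$ from Lemma~\ref{lem:fold}, with a parameter $\delta_0$ to be chosen. Define a map $E_t$ on pairs $(g,w)\in\R^k\times[-1,1]^q$ by the following $kq$ steps. For $i=1,\dots,k$ in turn, and for each $l=1,\dots,q$, replace
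\[(g_i,w_l)\quad\text{by}\quad\tau K_t(g_i/\tau,w_l/\tau),\qquad\text{where }\tau=M^{i-1}.\]
This is well defined, because $|w_l|\le M^{i-1}$ before the step and $|w_l|\le M^i$ after it. For $t=1$, each step is a $(\delta_0/2400,1)$-map, since $\tau\ge1$. Moreover, every coordinate of $E_1$ is the output of a $\delta_0$-Lipschitz map applied to $1$-Lipschitz functions. Hence $(E_t)$ is a $((\delta_0/2400)^{Nq},\delta_0)$-fold, with $E_0(g,w)=(M^{-q}g,w)$.

Write $E_t(g,w)=(\tilde g,\tilde w)$, and suppose that $E_t$ is an $(\alpha,\beta)$-map. It commutes with changing the sign of $g_i$. Comparing a point with its mirror image therefore gives
\begin{equation}\label{eq:gap}
\tfrac\alpha2\min(g_i,1)\le\tilde g_i\le\beta g_i\qquad\text{whenever }g_i\ge0.
\end{equation}
Indeed, the comparison gives these bounds for $|\tilde g_i|$, and the sign follows by continuity in $t$ from the case $t=0$.

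Consider the linear isomorphism $g(u)=(u_2-u_1,\dots,u_k-u_{k-1},u_1)$ of $\R^k$. For a nondecreasing vector $u$ and a permutation $\sigma$, set
\[G_t(\sigma u,w)=(\sigma\tilde u,\tilde w),\qquad\text{where }(g(\tilde u),\tilde w)=E_t(g(u),w).\]
By~\eqref{eq:gap}, $\tilde u$ is nondecreasing and has the same ties as $u$. So $G_t$ is well defined and commutes with permutations. The formula for $G_0$ and the Lipschitz bound in $t$ are inherited from $E_t$.

It remains to compare distances. Let $u,v$ be nondecreasing, and let $I$ be the set of $i<k$ such that $\sigma$ does not preserve $\{1,\dots,i\}$. Sorting is $1$-Lipschitz, so $|u-v|\le|\sigma u-v|$, and thus $|\sigma u-v|\asymp|u-v|+|\sigma u-u|$. An index $i$ belongs to $I$ exactly when $\sigma$ moves some index across the $i$-th gap, so $\max_{i\in I}g_i(u)\le|\sigma u-u|\le\sum_{i\in I}g_i(u)$. Consequently,
\[|(\sigma u,w)-(v,w')|\asymp\max\Big(|(g(u),w)-(g(v),w')|,\ \max_{i\in I}g_i(u)\Big),\]
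with constants depending only on $N$. The same formula holds for the two images, with the same set $I$. Together with~\eqref{eq:gap}, this shows that $G_t$ is an $(\alpha/C_N,C_N\beta)$-map, where $C_N\ge1$ depends only on $N$. We conclude by taking $\delta_0=\delta/C_N$.
\end{proof}

We now compose folds at many scales. The frequency of a fold has to depend on the heights, and we change it only while the fold is switched off, that is, at $t=0$. The heights at which this happens are staggered, so that for any given diagram only a bounded number of folds are being switched.

\begin{prop}\label{prop:F}
Assume that $n\ge2N$ and $\theta>n/(n-N)$, or that $n=2N$ and $\theta=2$. There are maps $F_h:[0,1]^N\to\R^N\times\R^{n-2N}$, for $h\in[0,1]^N$, such that:
\begin{enumerate}
\item[(a)] $F_{\sigma h}(\sigma s)=\sigma F_h(s)$, where on the right $\sigma$ acts on the factor $\R^N$;
\item[(b)] $e_h(s,s')^\theta\lesssim|F_h(s)-F_h(s')|\lesssim e_h(s,s')$;
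\item[(c)] $|F_h(s)-F_{h'}(s)|\lesssim|h-h'|$.
\end{enumerate}
For $n=2N$, one can take $F_h(s)=(h_1s_1,\dots,h_Ns_N)$.
\end{prop}

\begin{proof}
The case $n=2N$ follows from $\min(a,b)^2\le ab\le\min(a,b)$ for $a,b\in[0,1]$. So let $q=n-2N\ge1$. It suffices to treat $h\in(0,1]^N$, since (c) then allows us to extend by continuity.

Set $\omega=q/N$ and $\Gamma=2^{1+\omega}$. Apply Lemma~\ref{lem:symfold} with $\delta=1/\Gamma$, and let $\lambda=\kappa/\Gamma$. We use the notation
\[R=M^N,\qquad\Lambda=M^q=R^\omega,\qquad\rho_j=R^{-j},\qquad\theta_0=\frac{2+\omega}{1+\omega}=\frac n{n-N}.\]
Since $\lambda$ does not depend on $M$, we can fix $M$ so large that the lemma applies, $R\ge4$, $\Lambda\ge\Gamma$, and
\begin{equation}\label{eq:M}
\lambda/R\ge R^{-\theta/\theta_0}.
\end{equation}
From now on, implied constants may depend on $M$.

\medskip\noindent{\em Step 1: weights and bands.} For $j\ge0$ and $y>0$, let
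\[a_j(y)=\min\big(1,\ y\max(1,y/\rho_j)^\omega\big).\]
This is nondecreasing in $j$ and in $y$. It satisfies $a_j\le\Lambda a_{j-1}$ and $a_j(2y)\le\Gamma a_j(y)$, and $a_0(y)=y$ for $y\le1$. For $j\ge1$, let
\[V_j=\{2^{-k}+2\rho_j\ :\ k\in\Z,\ \rho_{j-1}\le2^{-k}\le1\}.\]
Note that $\rho_{j-1}<\min V_j<3\rho_{j-1}$ and $\max V_j>1$. The {\em bands of level $j$} are the closed intervals of radius $\rho_j$ centered at the points of $V_j$. All bands, of all levels, are pairwise disjoint. Indeed, $[2^{-k}+\rho_j,2^{-k}+3\rho_j]\subset(2^{-k},2^{1-k})$ and $3\rho_{j+1}<\rho_j$.

An open interval $(b,b')$ between consecutive points of $V_j$ satisfies $b'\le2b$. We call it {\em active at level $j$} if $a_j(b')<1$, and we then call $f=a_j(b)$ its {\em frequency}. For $y$ in such an interval,
\begin{equation}\label{eq:active}
f\le a_j(y)\le\Gamma f\qquad\text{and}\qquad a_j(y)=\Lambda a_{j-1}(y).
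\end{equation}

We call the level $j$ {\em exceptional} for $y\in(0,1]$ if $y$ lies in a band of level $j$, or if $y$ lies in no active interval of level $j$ and $a_j(y)\ne a_{j-1}(y)$. At most five levels are exceptional for $y$. To see this, note that at most one level has a band containing $y$. For any other exceptional level, we have $y>\rho_j$ and $a_{j-1}(y)<1$, and there are two possibilities.
\begin{itemize}
\item If $y<\min V_j$, then $y/3<\rho_{j-1}<Ry$. This holds for at most two values of $j$.
\item Otherwise, $y$ lies between consecutive points $b<b'$ of $V_j$ with $a_j(b')=1$, so $a_j(y)\ge1/\Gamma$. Then $a_{j-1}(y)=y^{1+\omega}\Lambda^{j-1}$ lies in $[\Lambda^{-2},1)$. This also holds for at most two values of $j$.
\end{itemize}
A level is exceptional for the vector $h$ if it is exceptional for some $h_i$. There are at most $5N$ such levels.

\medskip\noindent{\em Step 2: one level.} Fix $h$. For $j\ge0$, equip $Z_j=\R^N\times[-\rho_j,\rho_j]^q$ with the norm
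\[|(s,w)|_j=\max\big(a_j(h_1)|s_1|,\dots,a_j(h_N)|s_N|,|w|\big).\]
For $j\ge1$, let
\[t_j(h)=\min\big(1,\ \min_i\operatorname{dist}(h_i,V_j)/\rho_j\big).\]
Let $\mathcal A$ be the set of $i$ such that $h_i$ lies in an active interval of level $j$, and let $f_i$ be the frequency of that interval. We define $P_j=P_j^h:Z_j\to Z_{j-1}$ as follows. If $\mathcal A$ is empty, $P_j$ is the inclusion. Otherwise, given $(s,w)$, we use the fold with $k=|\mathcal A|$ to compute
\[(\tilde u,\tilde w)=G_{t_j(h)}\big((f_is_i/\rho_j)_{i\in\mathcal A},\ w/\rho_j\big).\]
We then replace $w$ by $\rho_j\tilde w$ and, for $i\in\mathcal A$, replace $s_i$ by $\Lambda\rho_j\tilde u_i/f_i$. The other coordinates are unchanged. Note that $P_j$ is the inclusion when $t_j(h)=0$.

Consider the coordinates $(s_i)_{i\in\mathcal A}$ and $w$. By~\eqref{eq:active}, the norm $|\cdot|_j$ on them is between $\rho_j$ and $\Gamma\rho_j$ times the supremum norm of the input of $G_t$. Likewise, after the replacement, the norm $|\cdot|_{j-1}$ is between $\rho_j$ and $\Gamma\rho_j$ times the supremum norm of the output. It follows that
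\begin{equation}\label{eq:move}
|P_j(z)-z|_{j-1}\lesssim\rho_j\,t_j(h)\le\rho_j.
\end{equation}
If $j$ is not exceptional, then $t_j(h)=1$, and $a_j(h_i)=a_{j-1}(h_i)$ for $i\notin\mathcal A$. Since $G_1$ is a $(\kappa,1/\Gamma)$-map, we get
\begin{equation}\label{eq:level}
\lambda\min(|z-z'|_j,\rho_j)\le|P_j(z)-P_j(z')|_{j-1}\le|z-z'|_j.
\end{equation}
If $j$ is exceptional, then~\eqref{eq:level} holds up to constant factors, because $G_t$ is a $(1/C,C)$-map and $1\le a_j/a_{j-1}\le\Lambda$.

\medskip\noindent{\em Step 3: all levels.} Let $Q_j=P_1\circ\dots\circ P_j$, with $Q_0$ the identity. There are at most $5N$ exceptional levels, so, uniformly in $j$ and $h$,
\begin{equation}\label{eq:comp}
\lambda^j\min(|z-z'|_j,\rho_j)\lesssim|Q_j(z)-Q_j(z')|_0\lesssim|z-z'|_j.
\end{equation}
Choose $J$ with $a_J(h_i/2)=1$ for all $i$. For $j\ge J$, the map $P_j$ is the inclusion, both for $h$ and for all nearby height vectors. Hence we can define
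\[z_j(s)=P_{j+1}\circ P_{j+2}\circ\cdots(s,0)\in Z_j,\]
and we have $z_0(s)=Q_j(z_j(s))$. The norms increase with $j$, so summing~\eqref{eq:move} gives a constant $C_0$, independent of $h$, $s$ and $j$, with
\begin{equation}\label{eq:tail}
|z_j(s)-(s,0)|_j\le C_0\rho_j.
\end{equation}
Write $z_0(s)=(\hat s,\hat w)$ and define
\[F_h(s)=(h_1\hat s_1,\dots,h_N\hat s_N,\hat w).\]
Then $|F_h(s)-F_h(s')|=|z_0(s)-z_0(s')|_0$. Property (a) holds because the folds commute with permutations.

\medskip\noindent{\em Step 4: proof of (b).} For the upper bound, we may assume that $s$ and $s'$ differ only in the coordinate $i$. Applying~\eqref{eq:comp} with $j=J$ gives $|F_h(s)-F_h(s')|\lesssim|s_i-s_i'|$. Now take the least $j\ge0$ with $\rho_j\le h_i$. Then $a_j(h_i)\le\Lambda h_i$, so $|z_j(s)-z_j(s')|_j\lesssim h_i$ by~\eqref{eq:tail}. Thus~\eqref{eq:comp} also gives $|F_h(s)-F_h(s')|\lesssim h_i$.

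For the lower bound, let $r=e_h(s,s')\in(0,1]$, and choose $i$ with $h_i\ge r$ and $|s_i-s_i'|\ge r$. Take the least $j$ with $(2C_0+1)\rho_j\le r^{\theta_0}$, so that $\rho_j\asymp r^{\theta_0}$. Then
\[\frac{a_j(h_i)|s_i-s_i'|}{\rho_j}\ge\frac{r\,a_j(r)}{\rho_j}\ge\min\Big(\frac r{\rho_j},\ \Big(\frac{r^{\theta_0}}{\rho_j}\Big)^{1+\omega}\Big)\ge2C_0+1.\]
By~\eqref{eq:tail}, $|z_j(s)-z_j(s')|_j\ge\rho_j$. Therefore~\eqref{eq:comp} and~\eqref{eq:M} give
\[|F_h(s)-F_h(s')|\gtrsim\lambda^j\rho_j\ge\rho_j^{\theta/\theta_0}\asymp r^\theta.\]

\medskip\noindent{\em Step 5: proof of (c).} Since $(0,1]^N$ is convex, it suffices to prove (c), with a uniform constant, for each fixed $h$ and all $h'$ sufficiently close to it. We use the norms $|\cdot|_j$ associated with $h$. For $h'$ close to $h$, they are within a factor $2$ of those associated with $h'$.

Only the levels $j<J$ matter. If no $h_i$ lies in a band of level $j$, then $P_j^{h'}=P_j^h$ for $h'$ close to $h$. The bands are disjoint, so at most $N$ levels remain. For each of them, we claim that
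\[|P_j^h(z)-P_j^{h'}(z)|_{j-1}\lesssim\rho_j|t_j(h)-t_j(h')|\le|h-h'|\qquad\text{for all }z\in Z_j.\]
If $t_j(h)>0$, then no $h_i$ lies in $V_j$. So $h$ and $h'$ have the same set $\mathcal A$ and the same frequencies, and the claim is the Lipschitz bound of the fold in $t$. If $t_j(h)=0$, then $P_j^h$ is the inclusion, and the claim is~\eqref{eq:move} for $h'$.

Now replace $P_j^{h'}$ by $P_j^h$ in the composition, for $j=1,2,\dots$ in turn. The error made at level $j$ is propagated by the map $Q_{j-1}$ associated with $h$, to which~\eqref{eq:comp} applies. Hence the points $z_0(s)$ for $h$ and for $h'$ are at $|\cdot|_0$-distance $\lesssim|h-h'|$.

By the formula for $F_h$, it only remains to check that $|\hat s_i|\lesssim1$ for every $h$. The level $j$ moves the coordinate $i$ only if $h_i>\rho_{j-1}$. By~\eqref{eq:move}, it moves it by $\lesssim\rho_j/a_{j-1}(h_i)\le\rho_j/h_i$. The sum of these displacements is $\lesssim1$, which concludes the proof.
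\end{proof}

Our first main result follows by dividing out the permutations.

\begin{thm}\label{th:holder}
Let $N\ge1$, $L>0$, $1\le p\le\infty$ and $n\ge2N$.
\begin{enumerate}
\item[(i)] If $\theta>n/(n-N)$, or if $n=2N$ and $\theta=2$, there are $\Phi:\DNL\to\R^n$ and $A,B>0$ such that, for all $x,x'$,
\[A\big(d_p(x,x')^\theta+\|\ell(x)-\ell(x')\|\big)\le\|\Phi(x)-\Phi(x')\|\le B\,d_p(x,x').\]
\item[(ii)] These inequalities force $\theta\ge n/(n-N)$. Without the term in $\ell$, they force $\theta\ge1+N/(n-1)$.
\end{enumerate}
For $n<2N$, there is no continuous injective map $\DNL\to\R^n$.
\end{thm}

\begin{proof}
(i) Given a list $(h,s)$ of $x$, write $F_h(s)=(u,w)$ and set $\Phi(x)=(\Theta(h,u),w)$. By Proposition~\ref{prop:F}(a), this does not depend on the list. By~\eqref{eq:theta} and Proposition~\ref{prop:F}(c),
\begin{equation}\label{eq:Phi}
\begin{aligned}
|\Phi(x)-\Phi(x')|&\asymp\min\big(|h-h'|+|F_h(s)-F_{h'}(s')|\big)\\
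&\asymp\min\big(|h-h'|+|F_h(s)-F_h(s')|\big),
\end{aligned}
\end{equation}
where the minima are over the lists of $x$ and $x'$. The inequalities now follow from Proposition~\ref{prop:F}(b), from~\eqref{eq:de}, and from $|\ell(x)-\ell(x')|\le|h-h'|\le1$.

(ii) Distances are bounded, so the inequalities persist when $\theta$ increases, and we may assume $\theta>1$. Let $r>0$ be small. There are $\asymp r^{-N}$ vectors $s_1<\dots<s_N$ with entries in $r\Z\cap[1/4,3/4]$. By~\eqref{eq:d}, two diagrams with different such position vectors, and with all heights in $[r,1/4]$, are at distance at least $r$.

Combine each position vector with each of the $\asymp r^{(1-\theta)N}$ vectors $h_1>\dots>h_N$ with entries in $r^\theta\Z\cap[r,2r]$. The images of these diagrams are at mutual distances $\gtrsim r^\theta$, and at distance $\lesssim r$ from $\Phi(\emptyset)$. Comparing volumes gives $r^{-N+(1-\theta)N}\lesssim r^{(1-\theta)n}$. Letting $r\to0$ gives $\theta\ge n/(n-N)$.

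Now drop the term in $\ell$, and rescale $\Phi$ so that it is $1$-Lipschitz. For each position vector, let $x_\tau$ be the diagram with all heights equal to $\tau\in[0,1/4]$, so that $d(x_\tau,\emptyset)=\tau$. For small $r$, continuity provides $\tau$ with $|\Phi(x_\tau)-\Phi(\emptyset)|=r$, and necessarily $\tau\ge r$. We obtain $\asymp r^{-N}$ points at mutual distances $\gtrsim r^\theta$ on the boundary of a cube of side $2r$. Hence $r^{-N}\lesssim r^{(1-\theta)(n-1)}$, which gives the second bound. (In (ii), the implied constants may depend on $\Phi$.)

Finally, the small perturbations of a diagram with $N$ distinct points in $(0,1)^2$ form an isometric copy of a cube $[-a,a]^{2N}$ in $X$. If $n<2N$, the Borsuk--Ulam theorem shows that every continuous map to $\R^n$ identifies two antipodal points of its boundary.
\end{proof}

\section{Mapping into $\R^n$ at a given resolution}

\paragraph*{Grid diagrams.} Let $X_m\subset X$ be the set of diagrams whose points lie in $\frac1m\Z^2$. Their heights and positions lie in $\frac1{2m}\Z$, so distinct elements of $X_m$ are at distance at least $1/(2m)$. By rounding coordinates, every element of $X$ is within $1/(2m)$ of $X_m$. Let $c(m)$ be the least distortion of a bi-Lipschitz embedding of $(X_m,d)$ into $(\R^n,|\cdot|)$. We estimate $c(m)$ first, and return to $c_n(\eps)$ at the end.

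\paragraph*{Lower bounds.} Each of the three regimes in~\eqref{eq:gamma} has its own obstruction.

\begin{lem}\label{lem:lower}
We have $c(m)\gtrsim m^{\gamma(N,n)}$.
\end{lem}

\begin{proof}
We may assume that $m$ is large. Let $\Psi:X_m\to\R^n$ satisfy $d(x,x')/D\le|\Psi(x)-\Psi(x')|\le d(x,x')$. The images are at mutual distances at least $1/(2mD)$.

The set $X_m$ has $\asymp m^{2N}$ elements and diameter $1/2$. Comparing volumes gives $m^{2N}\lesssim(mD)^n$, that is, $D\gtrsim m^{2N/n-1}$.

Next, consider the $m$ points $(i/m,(i+1)/m)$, as in~\cite[Lemma 4.3]{CB}. Any $N$ of them form a diagram at distance $1/(2m)$ from $\emptyset$. So $\binom mN\le(2D+1)^n$, that is, $D\gtrsim m^{N/n}$.

Finally, let $n<2N$. Extend $\Psi$, coordinate by coordinate, to a $1$-Lipschitz map on $X$. By the end of the previous proof, two diagrams at distance $2a$ have the same image, where $a>0$ depends only on $N$. Their roundings are at distance at least $2a-1/m$, and the images of these roundings are within $1/m$. So $D\ge2am-1$.
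\end{proof}

\paragraph*{Upper bounds.} Below dimension $2N$, it is optimal to keep the largest heights and to store everything else in the fractional parts of the coordinates.

\begin{lem}\label{lem:small}
If $n<2N$, then $c(m)\lesssim m^{\gamma(N,n)}$.
\end{lem}

\begin{proof}
The case $N<n<2N$ follows from the case $n=N$. So let $n\le N$ and $k=2N-n\ge n$. We first construct a map $E:\{0,\dots,2m\}^k\to[0,S]^n$ that does not decrease distances, with $2m\le S\lesssim m^{k/n}$. If $k=n$, we take the identity. If $k>n$, we construct such maps $\{0,\dots,2^{nj}-1\}^k\to[0,S_j]^n$ by induction on $j$, starting from $S_0=0$. The $j$-th grid consists of $2^{nk}$ translates of the previous one. We place their images in an $n$-dimensional array, with $2^k$ boxes along each axis and gaps of width $2^{nj}$. This works with $S_j=2^k(S_{j-1}+2^{nj})$, and $S_j\lesssim2^{kj}$ because $k>n$. The least $j$ with $2^{nj}>2m$ gives $E$.

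For each $x\in X_m$, choose a list with $h=\ell(x)$, and split the integer vector $2m(h,s)$ as $(v_1,v_2)\in\Z^n\times\Z^k$. Define $\Psi(x)=v_1+E(v_2)/(2S)$. Let $x\ne x'$. Since $\ell$ is $1$-Lipschitz,
\[|\Psi(x)-\Psi(x')|\le2m\,d(x,x')+\tfrac12\le3m\,d(x,x').\]
If $v_1\ne v_1'$, then $|\Psi(x)-\Psi(x')|\ge1/2$. Otherwise, $|v_2-v_2'|\ge m\,d(x,x')$ by~\eqref{eq:d}. In both cases $|\Psi(x)-\Psi(x')|\ge m\,d(x,x')/(2S)$. So $c(m)\le6S$.
\end{proof}

For $n\ge2N$, restricting the map of Theorem~\ref{th:holder} to $X_m$ only gives the exponent $N/(n-N)$. To reach $N/n$, we rearrange its values inside cubes of side $1/m$, using the following lemma.

\begin{lem}\label{lem:pack}
Let $A\ge1$, let $J\ge1$ be an integer, and let $(Y,d)$ be a finite metric space whose nonzero distances lie in $(2^{-J}T,T]$. Assume that, for $0\le j\le J$, every subset with mutual distances greater than $2^{-j}T$ has at most $A2^{nj}$ points. Then there is $f:Y\to[0,1]^n$ with
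\[|f(x)-f(x')|\ge\frac{c\,d(x,x')}{TJ^2},\]
where $c>0$ depends only on $A$ and $n$.
\end{lem}

\begin{proof}
Let $Y_j$ be a maximal subset with mutual distances greater than $2^{-j}T$. Then $Y_0$ is a single point and $Y_J=Y$. Form a rooted tree whose vertices at depth $j$ are the points of $Y_j$, each having a parent in $Y_{j-1}$ within distance $2^{1-j}T$. Give each vertex at depth $j$ the weight $2^{n(J-j)}$. The total weight is at most $W=A(J+1)2^{nJ}$. Enumerate the vertices in depth-first order, with parents before children. For a leaf $x$, let $\nu(x)$ be the total weight up to and including $x$.

Let $x$ precede $x'$, and let $j$ be the first depth at which their ancestors differ. Then $d(x,x')\le2^{3-j}T$. Moreover, $\nu(x')-\nu(x)\ge2^{n(J-j)}$, because the ancestor of $x'$ at depth $j$ comes after $x$.

Let $k$ be the least integer with $2^{nk}>W$. Then $k\ge2$, and both $k$ and $2^{k-J}$ are at most $CJ$, with $C$ depending only on $A$ and $n$. Write $\nu(x)$ in base $2^n$, with digits $b_1,\dots,b_k$ starting from the most significant, and identify the digits with the elements of $\{0,1\}^n$. Set
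\[f(x)=\sum_{i=1}^k\mu^ib_i,\qquad\text{where }\mu=\tfrac12\big(1-\tfrac1k\big).\]
If the digits of $\nu(x)$ and $\nu(x')$ first differ at place $i$, then $\nu(x')-\nu(x)<2^{n(k-i+1)}$, so $i\le k-J+j$. Hence
\[|f(x)-f(x')|\ge\mu^i-\sum_{l>i}\mu^l\ge\mu^i(1-2\mu)\ge\frac{2^{-i}}{4k}\ge\frac{2^{-j}}{4C^2J^2}\ge\frac{d(x,x')}{32C^2TJ^2}.\qedhere\]
\end{proof}

\begin{lem}\label{lem:large}
If $n=2N$, then $c(m)\lesssim m^{1/2}$. If $n>2N$ and $0<\eta\le1$, then $c(m)\lesssim m^{(N+\eta)/n}\log^2(2m)$.
\end{lem}

\begin{proof}
Set $\eta=0$ if $n=2N$. Let $\theta=(n+\eta)/(n-N)$ and $r=1/m$, and let $D$ denote the claimed bound. Take $F_h$ and $\Phi$ from Proposition~\ref{prop:F} and the proof of Theorem~\ref{th:holder}.

Partition $\R^n$ into half-open cubes of side $r$. For each cube that meets $\Phi(X_m)$, fix a list $(h^0,s^0)$ of one diagram of $X_m$ mapped into it. By~\eqref{eq:Phi} and Proposition~\ref{prop:F}(a), every $x\in X_m$ mapped into this cube has a list with
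\[|h-h^0|+|F_h(s)-F_{h^0}(s^0)|\lesssim r.\]
We fix such a list for each $x$, and we group the diagrams into {\em classes} according to the cube and the vector $h$. Since $h\in\frac r2\Z^N$, each cube has $\lesssim1$ classes. Within a class, the points $F_h(s)\in\R^{n-N}$ form a set of diameter $\lesssim r$, and $d(x,x')\le e_h(s,s')$ by~\eqref{eq:de}.

We claim that each class $Y$ admits a map $f:Y\to[0,1]^n$ with
\begin{equation}\label{eq:class}
|f(x)-f(x')|\gtrsim\frac{d(x,x')}{Dr}.
\end{equation}

\begin{itemize}
\item Case $n=2N$. Here $F_h(s)=(h_is_i)_i$ and $Dr=\sqrt r$. For $h_i>0$, let $s_i^-$ be the least value of $s_i$ in the class, so that $s_i-s_i^-\lesssim r/h_i$. Write $(s_i-s_i^-)/\sqrt r=k_i+\xi_i$, with $k_i\in\Z$ and $\xi_i\in[0,1)$, and set $f_i(x)=(\xi_i,k_ih_i/\sqrt r)$. For $h_i=0$, set $f_i=0$. Then $|f_i|\lesssim1$. Whether or not $k_i=k_i'$, we have $|f_i(x)-f_i(x')|\ge\min(h_i,|s_i-s_i'|)/\sqrt r$. So a constant multiple of $(f_1,\dots,f_N)$ satisfies~\eqref{eq:class}.

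\item Case $n>2N$. By Proposition~\ref{prop:F}(b), $Y$ has diameter $\lesssim r^{1/\theta}$. We have
\begin{equation}\label{eq:exp}
1-\frac1\theta=\frac{N+\eta}{n+\eta}\le\frac{N+\eta}n,
\end{equation}
so the diameter is at most $T=Cr^{1-(N+\eta)/n}$ for a suitable constant $C\ge1$. Let $r/4\le t\le T$, and consider a subset of $Y$ with mutual distances greater than $t$. The corresponding points $F_h(s)$ have mutual distances $\gtrsim t^\theta$. Hence their number is
\[\lesssim1+(r/t^\theta)^{n-N}=1+r^{n-N}t^{-n-\eta}\lesssim(T/t)^n.\]
We apply Lemma~\ref{lem:pack} with the least $J$ such that $2^{-J}T<r/2$. Since $J\lesssim\log(2m)$, we have $TJ^2\lesssim Dr$, which gives~\eqref{eq:class}.
\end{itemize}

Now assign to each class a subcube of its cube, of side $\asymp r$, in such a way that any two of these subcubes are at distance $\gtrsim r$. Define $\Psi$ on each class as the map $f$, rescaled and translated into the subcube. Then $|\Psi-\Phi|\le r$. For $x\ne x'$, this gives $|\Psi(x)-\Psi(x')|\lesssim d(x,x')+r\lesssim d(x,x')$.

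If $x$ and $x'$ are in the same class, then $|\Psi(x)-\Psi(x')|\gtrsim d(x,x')/D$ by~\eqref{eq:class}. Otherwise, $|\Psi(x)-\Psi(x')|\gtrsim r$, and hence also $|\Psi(x)-\Psi(x')|\gtrsim|\Phi(x)-\Phi(x')|$. Using~\eqref{eq:exp}, which holds for $\eta=0$ as well, we get
\[|\Psi(x)-\Psi(x')|\gtrsim\max\big(r,d(x,x')^\theta\big)\ge r^{1-1/\theta}d(x,x')\gtrsim d(x,x')/D.\qedhere\]
\end{proof}

Our second main result is a consequence of Lemmata~\ref{lem:lower}, \ref{lem:small} and~\ref{lem:large}.

\begin{thm}\label{th:main}
Let $N,n\ge1$, and let $\gamma=\gamma(N,n)$ be given by~\eqref{eq:gamma}. For all $1\le p\le\infty$ and $0<\eps\le L$,
\begin{align*}
(L/\eps)^\gamma&\lesssim c_n(\eps)\lesssim(L/\eps)^\gamma&&\text{if }n\le2N,\\
(L/\eps)^\gamma&\lesssim c_n(\eps)\lesssim(L/\eps)^{\gamma+\eta}&&\text{if }n>2N,\text{ for every }\eta>0.
\end{align*}
The constants depend only on $N$ and $n$, and on $\eta$ in the last inequality.
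\end{thm}

\begin{proof}
In $X$, the resolution becomes $\eps/(2L)$. For $m=\lfloor L/\eps\rfloor$, distinct elements of $X_m$ are at distance at least $\eps/(2L)$, so $c_n(\eps)\gtrsim c(m)$. The lower bounds follow from Lemma~\ref{lem:lower}.

Now let $m=\lceil8NL/\eps\rceil$. If $d_p(x,x')\ge\eps/(2L)$, then $d(x,x')\ge2/m$. So rounding to $X_m$ multiplies $d(x,x')$ by a factor between $1/2$ and $3/2$. Composing the rounding with an embedding of $X_m$ gives $c_n(\eps)\lesssim c(m)$. The upper bounds follow from Lemmata~\ref{lem:small} and~\ref{lem:large}.
\end{proof}

Since $\gamma>0$, Theorem~\ref{th:main} contains the non-embeddability theorem of~\cite{CB}. As an example, for diagrams with at most $10$ points, the exponent is $3$ in dimension $5$, it is $1$ in dimensions $10$ to $19$, it is $1/2$ in dimension $20$, and it is $1/10$ in dimension $100$.

\section{Conclusion}

We have determined the exponent at which the distortion of the best feature map into $\R^n$ grows with the resolution, for all cardinalities, dimensions and diagram distances. We have also shown that $2N$ coordinates are necessary and sufficient for a stable feature map with a H\"older inverse, and that further coordinates bring the H\"older exponent to $1$ at the rate $N/n$.

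Three finer questions are not settled here. We do not know whether the loss $\eta$ in Theorem~\ref{th:main} can be removed for $n>2N$. If the term in $\ell$ is dropped from Theorem~\ref{th:holder}, the infimal exponent $\theta$ lies between $1+N/(n-1)$ and $1+N/(n-N)$, and these bounds coincide only for $N=1$. Finally, we have not estimated how the constants depend on $N$ and $n$, which would be needed before using these maps in practice.

\end{document}
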